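\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}
\newcommand{\pto}{\xrightarrow{\Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\1}{\mathbf{1}}

\title{Limit Distributions of Repeatedly Integrated Quantile Statistics via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

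\begin{document}
\maketitle

\begin{abstract}
Two distributions can be compared through the $L^p$ distance between their repeatedly integrated quantile functions. Zou, Guan, Yuan and Feng derived the limit distributions of the resulting two-sample statistic from an $L^2$ limit theorem for the empirical quantile process. We give a short, self-contained proof whose only probabilistic limit theorems are the multivariate central limit theorem and the Glivenko--Cantelli theorem. The integrated quantile process lies between two nearby values of the primitive of a sum of independent random functions, and the Cauchy--Schwarz inequality bounds the gap uniformly. This proves the null limit for every order $n\geq2$ and every $p\in[1,\infty]$, together with the fixed-alternative limit, without the original conditions on the derivative of the density. An additional truncation step covers all distributions with finite variance and a continuous quantile function.
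\end{abstract}

\section{Introduction}

Quantile functions give a direct way to compare two samples, and integrating them shows how a difference accumulates across quantile levels. \citet{ZGYF26} built a family of two-sample tests on this idea. Their metric $\Delta_{n,p}$ is the $L^p$ distance between quantile functions that have been integrated $n-1$ times. Their central asymptotic result is the null distribution of the plug-in statistic (their Theorem~3.2), which is accompanied by a limit under fixed alternatives (their Theorem~3.3). Since $n=2$ and $p=\infty$ are allowed under the null, a proof must control the once-integrated quantile process uniformly on $[0,1]$.

Several routes to such control are available. \citet{ZGYF26} integrate the $L^2$ limit theorem for the quantile process of \citet[Theorem~4.6(i)]{BGU05}. That theorem carries the analytic work and is the source of their assumptions on the derivative of the density. One may instead integrate the $L^1$ limit theorem of \citet{BK26a}, which combines the $L^1$ central limit theorem of \citet{BGM99} with Hadamard differentiability of the inverse map. Integrated quantiles have also been studied directly in the theory of Lorenz curves \citep{Goldie77,CCH86}. The closest work, and the most direct earlier route known to us, is \citet{BK26b}. They show that the integrated quantile process converges in the uniform norm exactly when the variance is finite and the quantile function is continuous. Their proof of sufficiency has two parts. The linear term is treated by VC entropy bounds and an empirical-process central limit theorem (their Theorem~2.3), and the passage to quantiles is made through uniform Hadamard differentiability of convex conjugation.

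Both parts can be replaced by one observation. The \emph{derivative} of the linear term is a normalized sum $\xi_N$ of i.i.d.\ random functions, and the integral that \citet{ZGYF26} assume finite is exactly $\E\|\xi_N\|_2^2$. Hence $\xi_N$ converges in the Hilbert space $L^2(0,1)$, where the central limit theorem takes a few lines to prove, and its primitive converges in the uniform norm. The same norm controls the nonlinear remainder, which is at most $D_N^{1/2}\|\xi_N\|_2$, where $D_N$ is the Kolmogorov--Smirnov statistic of a uniform sample.

The ingredients are classical. Writing an integrated quantile as an integral of a function of the distribution function is standard for $L$-statistics \citep{Boos79}, and the remainder is a version of the process of \citet{Vervaat72}. Our two-sided bound restates the sign relations that follow Theorem~2.1 of \citet{WZ22}; see also the decomposition and pointwise remainder bound in Lemma~2.4 of \citet{BK26b}. The latter paper also uses a Hilbert-space central limit theorem, applied to rescaled summands after integration, to obtain convergence in the $L^1$ norm. The step we add is to work in the Hilbert space before integrating and to use its norm for the remainder as well. This is what reaches the uniform norm.

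This paper makes three contributions. First, it proves the null limit in about a page, with no quantile-process limit theorem, entropy bound or functional delta method, and with no separate treatment of the tails. The fixed-alternative limit follows by differentiating the norm. Second, the proof removes all assumptions on the derivative of the density and gives an explicit finite-sample bound on the linearization error. Third, truncation and Doob's inequality extend it to the sharp hypotheses of \citet{BK26b}. That extension reproves their sufficiency result, and it shows that entropy and Hadamard differentiability are avoidable there too.

Section~\ref{sec-process} introduces the processes and states the basic inequality. Section~\ref{sec-limit} presents the limit theorems, and Section~\ref{sec-conclusion} concludes. All proofs appear in the Supplementary Material that follows; the complete proof of the null limit is in Section~\ref{sec-S1}.

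\textit{Notation.} The quantile function of $F$ is $F^{-1}(u):=\inf\{x:F(x)\geq u\}$. The norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $\langle g,h\rangle:=\int_0^1g(u)h(u)\dd u$. The space $C[0,1]$ carries the supremum norm. We put $x\wedge y:=\min\{x,y\}$ and $x_+:=\max\{x,0\}$. The arrows $\dto$ and $\pto$ indicate convergence in distribution and in probability, and $B$ is a standard Brownian bridge.

\section{Repeatedly integrated quantile processes}\label{sec-process}

This section concerns one sample of fixed size. Section~\ref{sec-def} expresses the sample through uniform variables, and Section~\ref{sec-lin} compares its integrated quantile process with a sum of independent terms.

\subsection{Definitions and basic properties}\label{sec-def}

For $\varphi\in L^1(0,1)$, set $A^2\varphi(u):=\int_0^u\varphi(v)\dd v$ and $A^{n+1}\varphi(u):=\int_0^uA^n\varphi(v)\dd v$ for $n\geq2$. These are the operators of \citet{ZGYF26}. Taking a primitive on $[0,1]$ does not increase the supremum norm, so
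\begin{equation}\label{eq-A}
\|A^n\varphi\|_\infty\leq\|A^2\varphi\|_\infty\leq\|\varphi\|_2,\qquad n\geq2.
\end{equation}
For a distribution $F$ with finite mean, write $Q:=F^{-1}$ and $F^{[-n]}:=A^nQ$.

Our limit theorems concern only laws, so we may take the sample to be $X_i=Q(U_i)$, where $U_1,\ldots,U_N$ are independent and uniform on $(0,1)$. Let $\widehat F_N$ and $G_N$ be the empirical distribution functions of the $X_i$ and the $U_i$, and define
\begin{equation*}
\tau_N:=G_N^{-1},\qquad
\alpha_N(t):=\sqrt N\{t-G_N(t)\},\qquad
D_N:=\sup_{0\leq t\leq1}|t-G_N(t)|.
\end{equation*}
Since $Q$ is nondecreasing, $\widehat F_N^{-1}=Q\circ\tau_N$. For $v\in(0,1]$,
\begin{equation}\label{eq-tau}
G_N(t)<v\iff t<\tau_N(v),
\qquad\text{and}\qquad
|\tau_N(v)-v|\leq D_N.
\end{equation}
The inequality holds because $G_N(\tau_N(v)-)\leq v\leq G_N(\tau_N(v))$.

\subsection{A two-sided bound and uniform linearization}\label{sec-lin}

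Define the integrated quantile process and its linear counterpart by
\begin{equation*}
I_N(u):=\sqrt N\int_0^u\{\widehat F_N^{-1}(v)-Q(v)\}\dd v,
\qquad
S_N(u):=\int_0^u\alpha_N(t)\dd Q(t),
\end{equation*}
where $\mathrm dQ$ is the Lebesgue--Stieltjes measure of $Q$ on $(0,1)$.

\begin{lemma}[Two-sided bound]\label{lem-sandwich}
If $Q$ is continuous and integrable on $(0,1)$, then $S_N\in C[0,1]$ and
\begin{equation*}
S_N(u)\leq I_N(u)\leq S_N(\tau_N(u)),\qquad 0<u\leq1.
\end{equation*}
\end{lemma}

By Lemma~\ref{lem-sandwich}, the error $I_N-S_N$ is at most an increment of $S_N$ over an interval of length at most $D_N$. The following condition makes such increments easy to bound.

\begin{condition}[Integrability]\label{cond}
The quantile function $Q$ is locally absolutely continuous on $(0,1)$, and its derivative $q$ satisfies
\begin{equation*}
J_F:=\int_0^1t(1-t)q^2(t)\dd t<\infty.
\end{equation*}
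\end{condition}

Condition~C1 of \citet{ZGYF26} implies Condition~\ref{cond}. There $F$ is twice differentiable, with a density $f$ that is positive on $\{x:0<F(x)<1\}$. Thus $Q$ is continuously differentiable with $q=1/(f\circ Q)$, and $J_F<\infty$ is the first of the two bounds they impose. Their second bound, which involves $f'$, and their endpoint Condition~C2 will not be used. Condition~\ref{cond} gives a finite mean, since
\begin{equation*}
\int_0^1|Q(v)-Q(1/2)|\dd v=\int_0^1\{t\wedge(1-t)\}q(t)\dd t\leq J_F^{1/2}.
\end{equation*}

\begin{proposition}[Uniform linearization]\label{prop-lin}
Assume Condition~\ref{cond} and put $\xi_N:=q\alpha_N$. Then $\E\|\xi_N\|_2^2=J_F$ and, for all $N\geq1$ and $n\geq2$,
\begin{equation}\label{eq-key}
\left\|\sqrt N\bigl(\widehat F_N^{[-n]}-F^{[-n]}\bigr)-A^n\xi_N\right\|_\infty
\leq D_N^{1/2}\,\|\xi_N\|_2.
\end{equation}
\end{proposition}

For the limit theorems we need only $D_N\pto0$. A rate is also available: the inequality $\Prob(D_N>x)\leq2e^{-2Nx^2}$, $x>0$, of \citet{Massart90} gives $\E D_N\leq\{\pi/(2N)\}^{1/2}$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq-key} therefore has expectation at most $\{\pi/(2N)\}^{1/4}J_F^{1/2}$.

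\section{Two-sample statistic and asymptotic theory}\label{sec-limit}

Take independent i.i.d.\ samples of sizes $N$ and $M$ from $F_X$ and $F_Y$, with empirical distribution functions $\widehat F_{X,N}$ and $\widehat F_{Y,M}$. For $n\geq2$, put $\mu:=F_X^{[-n]}-F_Y^{[-n]}$. The metric, the statistic and the scaling factor are
\begin{equation*}
\Delta_{n,p}:=\|\mu\|_p,\qquad
\widehat\Delta_{n,p}^{(N,M)}:=\bigl\|\widehat F_{X,N}^{[-n]}-\widehat F_{Y,M}^{[-n]}\bigr\|_p,\qquad
r_{N,M}:=\sqrt{\frac{NM}{N+M}}.
\end{equation*}
Two-sample limits are taken as $N,M\to\infty$ with $N/(N+M)\to\lambda\in(0,1)$.

\subsection{Limit distributions}

We use the following case of the classical central limit theorem in Hilbert space \citep[see][Section~1.8]{VW96}. Its standard proof is included, so that the whole argument can be read here.

\begin{lemma}\label{lem-clt}
If $\nu$ is a Borel measure on $(0,1)$ with $\int t(1-t)\dd\nu(t)<\infty$, then $\alpha_N\dto B$ in $L^2(\nu)$.
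\end{lemma}

Under Condition~\ref{cond}, define $\mathbb B_F:=qB$. Under the hypotheses of \citet{ZGYF26}, this is their process $B/(f\circ F^{-1})$. The next two results therefore contain their Theorems~3.2 and~3.3.

\begin{theorem}[Null limit]\label{thm-null}
Let $F_X=F_Y=F$ satisfy Condition~\ref{cond}, and let $\mathbb B_F^{(1)},\mathbb B_F^{(2)}$ be independent copies of $\mathbb B_F$. Then, for all $n\geq2$ and $p\in[1,\infty]$,
\begin{equation*}
r_{N,M}\widehat\Delta_{n,p}^{(N,M)}\dto\|\mathbb G_{n,F}\|_p,
\qquad
\mathbb G_{n,F}:=\sqrt{1-\lambda}\,A^n\mathbb B_F^{(1)}-\sqrt\lambda\,A^n\mathbb B_F^{(2)},
\end{equation*}
and $\mathbb G_{n,F}$ is a centered Gaussian element of $C[0,1]$.
\end{theorem}

When the distributions differ, the norm is replaced in the limit by its directional derivative at $\mu$.

\begin{theorem}[Fixed-alternative limit]\label{thm-alt}
Let $F_X$ and $F_Y$ satisfy Condition~\ref{cond}, let $n\geq2$ and $p\in[1,\infty)$, and assume $\Delta_{n,p}>0$. With $\mathbb B_{F_X}$ and $\mathbb B_{F_Y}$ independent, put
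\begin{equation}\label{eq-Z}
Z:=\sqrt{1-\lambda}\,A^n\mathbb B_{F_X}-\sqrt\lambda\,A^n\mathbb B_{F_Y}.
\end{equation}
Then $r_{N,M}\{\widehat\Delta_{n,p}^{(N,M)}-\Delta_{n,p}\}\dto\psi(Z)$, where, with $h^*:=|\mu|^{p-1}\sgn(\mu)$ for $p>1$,
\begin{equation*}
\psi(z):=
\begin{cases}
\|\mu\|_p^{1-p}\langle h^*,z\rangle, & 1<p<\infty,\\[4pt]
\displaystyle\int_{\{\mu\neq0\}}\sgn\{\mu(u)\}z(u)\dd u+\int_{\{\mu=0\}}|z(u)|\dd u, & p=1.
\end{cases}
\end{equation*}
For $p>1$, the limit is centered normal with variance $\Delta_{n,p}^{2(1-p)}\Var[\langle h^*,Z\rangle]$.
\end{theorem}

\subsection{Extension to finite variance}

The integral $J_F$ is infinite for normal and exponential distributions. Lemma~\ref{lem-sandwich} still applies to them, so only the convergence of $S_N$ needs a further argument. For $0<\delta<1/2$, let
\begin{equation*}
S^\delta(u):=\int_0^uB(t)\1\{\delta\leq t\leq1-\delta\}\dd Q(t).
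\end{equation*}

\begin{proposition}[Finite variance]\label{prop-var}
Suppose that $F$ has finite variance and $Q$ is continuous on $(0,1)$. There is a centered Gaussian element $\mathbb S_F$ of $C[0,1]$ such that $\E\|S^\delta-\mathbb S_F\|_\infty\to0$ as $\delta\downarrow0$, and $I_N\dto\mathbb S_F$ in $C[0,1]$. Theorems~\ref{thm-null} and~\ref{thm-alt} hold with these hypotheses in place of Condition~\ref{cond}, provided that $A^n\mathbb B_F$ is read as the $(n-2)$-fold primitive of $\mathbb S_F$.
\end{proposition}

The convergence of $I_N$ under these hypotheses is the sufficiency half of the uniform-norm criterion of \citet{BK26b}. Proposition~\ref{prop-var} plays no part in the proofs of Theorems~\ref{thm-null} and~\ref{thm-alt}.

\section{Conclusion}\label{sec-conclusion}

We derived the null and fixed-alternative limits of \citet{ZGYF26} from inequality \eqref{eq-key}, in which one $L^2$ norm controls both the linear term and the remainder. The argument uses fewer assumptions than the original, and truncation extends it to finite variance. It does not give convergence of the unintegrated quantile process, so the Wasserstein case $n=1$ remains outside its scope, as it is outside that of the two original theorems. For necessity of the conditions and for the bootstrap, we refer to \citet{BK26b}.

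\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of the null limit}\label{sec-S1}

\begin{proof}[Proof of Lemma~\ref{lem-sandwich}]
By \eqref{eq-tau}, for $v\in(0,1)$,
\begin{equation*}
Q(\tau_N(v))-Q(v)=\int_0^1\bigl[\1\{v\leq t\}-\1\{v\leq G_N(t)\}\bigr]\dd Q(t).
\end{equation*}
For fixed $v$ the integrand does not change sign, so Tonelli's theorem gives
$\int_0^1|t-G_N(t)|\dd Q(t)=\|Q\circ\tau_N-Q\|_1<\infty$.
As $\mathrm dQ$ has no atoms, $S_N\in C[0,1]$. We may also integrate over $v\in(0,u)$ by Fubini's theorem:
\begin{equation*}
I_N(u)=\sqrt N\int_0^1\{u\wedge t-u\wedge G_N(t)\}\dd Q(t).
\end{equation*}
The concave function $x\mapsto u\wedge x$ has a supporting line of slope $\1\{x<u\}$ at $x$. Therefore
\begin{equation*}
(t-s)\1\{t<u\}\leq u\wedge t-u\wedge s\leq(t-s)\1\{s<u\}.
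\end{equation*}
Take $s=G_N(t)$, so that $\1\{s<u\}=\1\{t<\tau_N(u)\}$, and integrate against $\sqrt N\dd Q(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lin}]
Since $\E\alpha_N^2(t)=t(1-t)$, we have $\E\|\xi_N\|_2^2=J_F$. Also $S_N=A^2\xi_N$. Lemma~\ref{lem-sandwich}, the Cauchy--Schwarz inequality and \eqref{eq-tau} give
\begin{equation*}
0\leq I_N(u)-A^2\xi_N(u)\leq\left|\int_u^{\tau_N(u)}\xi_N(t)\dd t\right|\leq D_N^{1/2}\|\xi_N\|_2,\qquad 0<u\leq1.
\end{equation*}
This is \eqref{eq-key} for $n=2$. For larger $n$, apply the first inequality in \eqref{eq-A} to $\varphi=\sqrt N(\widehat F_N^{-1}-Q)-\xi_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-clt}]
The process $\alpha_N(t)=N^{-1/2}\sum_{i=1}^N(t-\1\{U_i\leq t\})$ is a normalized sum of centered i.i.d.\ terms and has the same covariance $s\wedge t-st$ as $B$. In particular, $\E\|\alpha_N\|^2=\E\|B\|^2<\infty$ in the separable Hilbert space $L^2(\nu)$. By Fubini's theorem, the coordinates of $\alpha_N$ and of $B$ in an orthonormal basis also have the same covariances. Let $P_k$ be the projection onto the first $k$ basis vectors. The multivariate central limit theorem gives $P_k\alpha_N\dto P_kB$, and Parseval's identity gives, for every $N$,
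\begin{equation*}
\E\|\alpha_N-P_k\alpha_N\|^2=\E\|B-P_kB\|^2=:\epsilon_k^2,\qquad\epsilon_k\to0.
\end{equation*}
Thus $\limsup_N|\E g(\alpha_N)-\E g(B)|\leq2\epsilon_k$ for every bounded $1$-Lipschitz function $g$ on $L^2(\nu)$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-null}]
Lemma~\ref{lem-clt} with $\mathrm d\nu=q^2\dd t$ gives $\xi_N\dto\mathbb B_F$ in $L^2(0,1)$. By \eqref{eq-A}, $A^n$ is a bounded linear map from $L^2(0,1)$ to $C[0,1]$, so $A^n\xi_N$ converges in distribution to the centered Gaussian element $A^n\mathbb B_F$. The right side of \eqref{eq-key} tends to zero in probability, because $\E\|\xi_N\|_2^2=J_F$ and $D_N\pto0$ by the Glivenko--Cantelli theorem. Hence
\begin{equation}\label{eq-one}
\sqrt N\bigl(\widehat F_N^{[-n]}-F^{[-n]}\bigr)\dto A^n\mathbb B_F\qquad\text{in }C[0,1].
\end{equation}
The two samples are independent, $r_{N,M}/\sqrt N\to\sqrt{1-\lambda}$ and $r_{N,M}/\sqrt M\to\sqrt\lambda$. For any $F_X$ and $F_Y$ satisfying Condition~\ref{cond}, it follows that
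\begin{equation}\label{eq-two}
Z_{N,M}:=r_{N,M}\bigl(\widehat F_{X,N}^{[-n]}-\widehat F_{Y,M}^{[-n]}-\mu\bigr)\dto Z\qquad\text{in }C[0,1],
\end{equation}
with $Z$ as in \eqref{eq-Z}. If $F_X=F_Y=F$, then $\mu=0$ and $Z$ has the law of $\mathbb G_{n,F}$. In this case $r_{N,M}\widehat\Delta_{n,p}^{(N,M)}=\|Z_{N,M}\|_p$, and $\|\cdot\|_p$ is continuous on $C[0,1]$ for every $p\in[1,\infty]$.
\end{proof}

\section{Proof of the fixed-alternative limit}

\begin{proof}[Proof of Theorem~\ref{thm-alt}]
For $z\in C[0,1]$, let $\psi_r(z):=r(\|\mu+z/r\|_p-\|\mu\|_p)$. The centered and scaled statistic equals $\psi_{r_{N,M}}(Z_{N,M})$. We first check that $\psi_r(z)\to\psi(z)$ as $r\to\infty$. For $p>1$, the functions $\mu$ and $z$ are bounded, so differentiation under the integral shows that $s\mapsto\int_0^1|\mu+sz|^p$ has derivative $p\langle h^*,z\rangle$ at zero. The chain rule then applies because $\|\mu\|_p>0$. For $p=1$, the integrand $|r\mu+z|-|r\mu|$ is dominated by $|z|$. It tends to $\sgn(\mu)z$ where $\mu\neq0$ and equals $|z|$ elsewhere.

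Each $\psi_r$ is $1$-Lipschitz on $C[0,1]$. Hence so is $\psi$, and the convergence is uniform on compact sets. The sequence in \eqref{eq-two} is tight, so $\psi_{r_{N,M}}(Z_{N,M})-\psi(Z_{N,M})\pto0$, while $\psi(Z_{N,M})\dto\psi(Z)$. For $p>1$, $\psi$ is a continuous linear functional, which gives normality and the stated variance.
\end{proof}

\section{Proof of the finite-variance extension}

\begin{proof}[Proof of Proposition~\ref{prop-var}]
We begin with a maximal inequality, obtained by a standard symmetrization argument. If $V_1,\ldots,V_N$ are i.i.d., nonnegative and square integrable, then
\begin{equation}\label{eq-max}
\E\sup_{c\geq0}\left|\frac1{\sqrt N}\sum_{i=1}^N\{V_i\wedge c-\E(V_i\wedge c)\}\right|\leq4(\E V_1^2)^{1/2}.
\end{equation}
Indeed, replace the expectations by an independent copy of the sample, using Jensen's inequality, and insert independent symmetric signs $\varepsilon_i$. This bounds the left side by $2N^{-1/2}\E\sup_c|\sum_i\varepsilon_i(V_i\wedge c)|$. Condition on the $V_i$ and relabel them in increasing order. Since $V_i\wedge c=\int_0^1V_i\1\{sV_i\leq c\}\dd s$, the signed sum is an average of the partial sums $\sum_{i\leq k}\varepsilon_iV_i$, $0\leq k\leq N$. By Doob's $L^2$ inequality, the largest absolute partial sum has conditional mean at most $2(\sum_iV_i^2)^{1/2}$. Jensen's inequality now gives \eqref{eq-max}.

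Define $S_N^\delta$ in the same way as $S^\delta$, with $\alpha_N$ in place of $B$. For $0<u\leq\delta$ and $1-\delta\leq v<1$,
\begin{align*}
\int_u^\delta\1\{U_i\leq t\}\dd Q(t)&=\{Q(\delta)-X_i\}_+\wedge\{Q(\delta)-Q(u)\},\\
\int_{1-\delta}^v\1\{U_i>t\}\dd Q(t)&=\{X_i-Q(1-\delta)\}_+\wedge\{Q(v)-Q(1-\delta)\}.
\end{align*}
Thus $\int_u^\delta\alpha_N\dd Q$ and $\int_{1-\delta}^v\alpha_N\dd Q$ are, up to sign, sums of the form in \eqref{eq-max}. In both cases $V_i\leq|X_i-Q(1/2)|\1\{U_i\notin[\delta,1-\delta]\}$. Write $\int_0^u=\int_0^\delta-\int_u^\delta$, and apply \eqref{eq-max} twice in the lower tail and once in the upper tail. For all $N$ this yields
\begin{equation}\label{eq-tail}
\E\|S_N-S_N^\delta\|_\infty\leq\epsilon(\delta):=12\left(\int_{(0,1)\setminus[\delta,1-\delta]}\{Q(t)-Q(1/2)\}^2\dd t\right)^{1/2},
\end{equation}
and $\epsilon(\delta)\to0$ as $\delta\downarrow0$ because the variance is finite.

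If $\nu$ is a finite measure without atoms, then $h\mapsto\int_0^{\,\cdot}h\dd\nu$ is bounded from $L^2(\nu)$ to $C[0,1]$ by the Cauchy--Schwarz inequality. Applying Lemma~\ref{lem-clt} to restrictions of $\mathrm dQ$, we obtain $S_N^\delta\dto S^\delta$ and, for $\delta'<\delta$, $S_N^{\delta'}-S_N^\delta\dto S^{\delta'}-S^\delta$ in $C[0,1]$. Fatou's lemma and \eqref{eq-tail} give $\E\|S^{\delta'}-S^\delta\|_\infty\leq\epsilon(\delta')+\epsilon(\delta)$. Hence the centered Gaussian elements $S^\delta$ converge in mean to a centered Gaussian element $\mathbb S_F$, with $\E\|S^\delta-\mathbb S_F\|_\infty\leq\epsilon(\delta)$. For bounded $1$-Lipschitz $g$ we then have $\limsup_N|\E g(S_N)-\E g(\mathbb S_F)|\leq2\epsilon(\delta)$, so $S_N\dto\mathbb S_F$.

Finally, let $\omega(w,d):=\sup_{|u-v|\leq d}|w(u)-w(v)|$. Since $\omega(w',d)\leq2\|w'-w\|_\infty+\omega(w,d)$, the map $\omega$ is continuous and zero at each point $(w,0)$ with $w\in C[0,1]$. As $(S_N,D_N)\dto(\mathbb S_F,0)$, Lemma~\ref{lem-sandwich} and \eqref{eq-tau} give
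\begin{equation*}
\|I_N-S_N\|_\infty\leq\omega(S_N,D_N)\pto0.
\end{equation*}
Therefore $I_N\dto\mathbb S_F$. Integrating $n-2$ times gives the analogue of \eqref{eq-one}, and the remaining steps in the proofs of Theorems~\ref{thm-null} and~\ref{thm-alt} are unchanged.
\end{proof}

\end{document}
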